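# Canonical Witnesses for the Inclusion Depth and Mind-Change Complexity of Pattern Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

The inclusion depth of a pattern $p$ is the length of the longest strictly decreasing chain of pattern languages from the universal language to the language of $p$. It governs how often a learner identifying pattern languages in the limit can be forced to change its mind. In a COLT 2005 open problem, Luo asked whether the depth is computable, and conjectured that it equals $2|p|-v(p)-1$, where $v(p)$ is the number of distinct variables.

We prove this formula for every alphabet with at least seven letters. Over these alphabets the depth is therefore easy to compute, although inclusion itself is undecidable. The proof uses canonical finite witnesses resembling those with which Mansouri et al. [MPVZ26] characterize stable language generation. It also determines the exact mind-change complexity of pattern identification after any finite sample. For alphabets with two to six letters, we determine both quantities up to a constant factor; the exact formula remains open there.

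## 1 Introduction

In identification in the limit [Gol67], a learner reads examples of an unknown language and must eventually settle on that language. The learner usually cannot tell when it has converged. It may nevertheless be able to bound the number of times it will still have to revise its hypothesis. Such *mind-change bounds* are a standard measure of the difficulty of an inference problem [FS93, AJS99, LS05].

The pattern languages of Angluin [Ang80a] are a basic test case. A pattern is a word of constants and variables, and its language is obtained by substituting nonempty words for the variables. No fixed number of mind changes suffices for this class, but a finite bound becomes available after the first example. The best such bound is determined by chains of languages. An adversary can present a language until the learner commits to it, and then continue with a strictly larger one.

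This led Luo [Luo05] to define the *inclusion depth* $\mathrm{ID}_\Sigma(p)$ of a pattern $p$ over an alphabet $\Sigma$, and to ask two questions.

(i) Is $\mathrm{ID}_\Sigma(p)$ computable, and if so, in polynomial time?

(ii) Does $\mathrm{ID}_\Sigma(p)=2|p|-v(p)-1$ hold?

Luo verified the underlying inequality by exhaustive computation for patterns of length at most seven. The problem was reposted in 2026 with this same evidence. We know of no earlier answer to either question for any finite alphabet with at least two letters.

The obstacle is that inclusion of pattern languages is undecidable [JSSY93], even over each fixed alphabet with at least two letters [FR10, BF12]. Between patterns of equal length, every inclusion is explained by a substitution [Ang80a], and this bounds the depth by $O(|p|^2)$. Between patterns of different lengths, each word of the smaller language may match the more general pattern in a different way. Counting these matchings gives bounds that grow with the lengths of the patterns, whereas Luo's formula needs a bound that depends only on the *difference* of the lengths.

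Our approach resembles the characterization of stable language generation by Mansouri, Pour, Velegkas and Zilles [MPVZ26]. They run one deterministic procedure on each language, always selecting the first continuation that causes a mind change. The run leaves a finite witness, and two languages that are consistent with each other's witnesses have identical runs. Many languages may thus share one witness, in a weakening of the non-clashing condition from machine teaching [FKS+23]. We assign witnesses to matchings instead of languages, and select the first position at which a count of variables reaches a new level. The number of resulting witnesses does not depend on the lengths of the patterns.

**Main Contributions.** Our main technical result is an inequality satisfied by every inclusion of pattern languages (Theorem 6). If $L(p)\subseteq L(q)$, $d=|p|-|q|$, and $v(p)-v(q)\ge d+g$ for an integer $g\ge1$, then
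$$|\Sigma|^g\le\binom{2g+d}{d}.$$
It follows that both of Luo's questions have affirmative answers for every alphabet with at least seven letters (Theorem 9).

We do not settle the five remaining alphabet sizes, which include the binary case singled out by Luo. For them, we show that the depth is linear in $|p|$, and at most $6|p|-v(p)-5$ (Theorem 10). We also prove Luo's inequality over every alphabet when the two lengths differ by one (Theorem 11).

Finally, we obtain a computable learner that, over at least seven letters, has the optimal mind-change bound after every nonempty sample (Theorem 13). After a first example of length $n$, this bound is exactly $2n-1$.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$ of size $k\ge2$ and a disjoint countably infinite set $\mathcal Z$ of variables. Write $[m]=\{1,\dots,m\}$, and let $w_t$ denote the $t$-th symbol of a word $w$.

**Definition 1** ([Ang80a]). A *pattern* is a word $p\in(\Sigma\cup\mathcal Z)^+$. Its language $L(p)$ consists of all $\theta(p)$, where $\theta$ is a homomorphism that fixes $\Sigma$ and maps every variable into $\Sigma^+$.

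Let $v(p)$ be the number of distinct variables in $p$. A position of $p$ is *new* if it holds the first occurrence of a variable. Let $S(p)$ be the set of shortest words of $L(p)$, which is Angluin's tell-tale set for $L(p)$ [Ang80b]. Its words have length $|p|$ and arise by choosing one letter at each new position, so $|S(p)|=k^{v(p)}$. In particular, $L(p)$ determines both $|p|$ and $v(p)$, and $L(p)\subseteq L(q)$ implies $|p|\ge|q|$.

**Definition 2** ([Luo05]). The *inclusion depth* $\mathrm{ID}_\Sigma(p)$ is the largest $m$ for which there are pattern languages
$$\Sigma^+=L_0\supsetneq L_1\supsetneq\dots\supsetneq L_m=L(p).$$

We need two known facts, the second of which is implicit in Luo's note. Appendix A gives their short proofs.

**Lemma 3** ([Ang80a]). *If $L(p)\subseteq L(q)$ and $|p|=|q|$, then $v(p)\le v(q)$. If also $v(p)=v(q)$, then $p$ and $q$ are equal up to renaming of variables.*

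**Lemma 4** ([Luo05]). *Every pattern satisfies $\mathrm{ID}_\Sigma(p)\ge2|p|-v(p)-1$.*

Consequently, the formula in question (ii) follows once we establish Luo's conjectured inequality
$$L(p)\subsetneq L(q)\quad\Longrightarrow\quad 2|p|-v(p)>2|q|-v(q).\tag{1}$$

## 3 The Inclusion Depth of Pattern Languages

If $p$ is obtained from $q$ by substituting nonempty patterns for variables, then $v(p)-v(q)\le|p|-|q|$. General inclusions can exceed this bound, and our task is to control the excess. We describe the ways in which a word can match a pattern as follows.

**Definition 5.** Let $q$ be a pattern of length $N$, and let $d\ge0$. An *alignment* is a nondecreasing map $\lambda:[N]\to\{0,\dots,d\}$. A word $w$ of length $N+d$ *fits* $\lambda$ if:

(i) $w_{j+\lambda(j)}=q_j$ whenever $q_j\in\Sigma$;

(ii) $w_{i+\lambda(i)}=w_{j+\lambda(j)}$ whenever $q_i=q_j$.

Every word $w=\theta(q)$ of length $N+d$ fits some alignment. To see this, let $j+\lambda(j)$ be the position at which the image of the $j$-th symbol of $q$ begins. All images are nonempty, so $\lambda$ is nondecreasing and takes values in $\{0,\dots,d\}$.

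### 3.1 Finite Witnesses for Alignments

**Theorem 6.** *Let $L(p)\subseteq L(q)$ and $d=|p|-|q|$. If $g\ge1$ is an integer with $v(p)-v(q)\ge d+g$, then*
$$k^g\le\binom{2g+d}{d}.$$

*Proof.* Put $N=|q|$. We assign a witness to every alignment, bound the number of witnesses, and show that each accounts for at most a $k^{-g}$ fraction of $S(p)$.

**Canonical positions.** Let $a(t)$ be the number of new positions of $p$ in $[t]$, and let $b(j)$ be the number of new positions of $q$ in $[j]$. For $0\le j\le N$ and $0\le s\le d$, define
$$E(j,s):=a(j+s)-b(j)-s.$$
Both $a$ and $b$ start at zero and increase in steps of $0$ or $1$. This gives three properties.

- $E(j,s)$ is nonincreasing in $s$.
- $E(0,s)\le0$, and $E(N,s)\ge E(N,d)=v(p)-v(q)-d\ge g$.
- $E(j,s)-E(j-1,s)\le1$. Equality holds exactly when position $j+s$ of $p$ is new and position $j$ of $q$ is not new.

For $h\in[g]$, we may therefore define
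$$J(h,s):=\min\{j:E(j,s)\ge h\}\in[N].$$
At $j=J(h,s)$, the function $E(\cdot,s)$ rises from $h-1$ to $h$. Hence
$$\text{position }J(h,s)+s\text{ of }p\text{ is new, and position }J(h,s)\text{ of }q\text{ is not new.}\tag{2}$$
Moreover, whenever both sides are defined,
$$J(h-1,s)<J(h,s)\qquad\text{and}\qquad J(h,s-1)\le J(h,s).\tag{3}$$
The first inequality holds because $E(J(h,s)-1,s)=h-1$. The second holds because $E$ is nonincreasing in $s$. The table $J$ depends only on $p$ and $q$.

**The witness of an alignment.** If $q_j$ is a variable, let $o(j)$ be the position of its first occurrence in $q$.

Given an alignment $\lambda$, initialize $h=g$, $s=d$, and $R=T_\lambda=\varnothing$. At any moment, the *candidates* are the elements of $R$, together with $J(h,s)$ if $h\ge1$. As long as there is a candidate, let $j$ be the largest one and perform one of the following steps.

- *Miss:* $\lambda(j)<s$. Decrease $s$ by one.
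- *Hit:* $\lambda(j)\ge s$. Add $(j,s)$ to $T_\lambda$, and remove $j$ from $R$ if it is present. If in addition $h\ge1$ and $j=J(h,s)$, do the following: set $(j_h,s_h):=(j,s)$, add $o(j)$ to $R$ if $q_j$ is a variable, and decrease $h$ by one.

A miss requires $s\ge1$, so there are at most $d$ misses. Every hit decreases $h$ or removes an element of $R$, and at most $g$ insertions into $R$ are ever made. There are thus at most $2g$ hits, and the run ends with $h=0$ and $R=\varnothing$.

By (2), every position $o(j)$ added to $R$ is smaller than $j$. Together with (3), this shows that the largest candidate never increases.

We claim that the largest candidate $j$ always satisfies $\lambda(j)\le s$. This holds initially, since $s=d$. After a hit, $s$ is unchanged and the next largest candidate $j'$ has $\lambda(j')\le\lambda(j)\le s$. After a miss, $\lambda(j')\le\lambda(j)\le s-1$, which is the new value of $s$. This proves the claim.

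Consequently, $\lambda(j)=s$ for every $(j,s)\in T_\lambda$. We call $T_\lambda$ the *witness* of $\lambda$.

**Counting witnesses.** The *transcript* of $\lambda$ is the sequence of hits and misses in its run. The procedure uses no other information about $\lambda$. A transcript therefore determines the whole run, including $T_\lambda$, the pairs $(j_h,s_h)$, and the time of termination. In particular, no transcript is a proper prefix of another.

Extend each transcript to a sequence with exactly $2g$ hits and $d$ misses. Distinct transcripts have distinct extensions, so there are at most $\binom{2g+d}{d}$ transcripts.

**Words that fit a witness.** Fix a transcript, and set $t_h:=j_h+s_h$ for $h\in[g]$. Since $s$ never increases during the run, $s_1\le\dots\le s_g$. By (3), we get $j_1<\dots<j_g$, and hence $t_1<\dots<t_g$. By (2), these are new positions of $p$.

Suppose that $w$ fits some alignment $\lambda$ with this transcript. For each $h\in[g]$, one of two cases applies.

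*Case 1.* The symbol $q_{j_h}$ is a constant. Then $w_{t_h}=q_{j_h}$.

*Case 2.* The symbol $q_{j_h}$ is a variable. Then $i=o(j_h)<j_h$ was added to $R$ and removed by a later hit. That hit recorded a pair $(i,s')$ with $s'=\lambda(i)\le s_h$. Thus $w_{t_h}=w_{i+s'}$, where $i+s'<t_h$.

These $g$ equations depend only on the transcript.

Now draw $w$ uniformly from $S(p)$, and reveal its letters from left to right. The letter at a new position is uniform and independent of all earlier letters. Given everything before position $t_h$, the $h$-th equation therefore holds with probability $1/k$. All $g$ equations hold with probability $k^{-g}$.

Every word of $S(p)$ lies in $L(q)$ and has length $N+d$, so it fits some alignment. A union bound over the transcripts gives $1\le\binom{2g+d}{d}k^{-g}$. ∎

**Remark 7.** The witnesses satisfy the weakened non-clashing condition of [MPVZ26]: if $\lambda'$ agrees with $T_\lambda$ and $\lambda$ agrees with $T_{\lambda'}$, then $T_\lambda=T_{\lambda'}$. Indeed, at a first difference between the runs, one would record a pair $(j,s)$ on which the other has a miss.

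For each fixed alphabet, Theorem 6 implies $g=O(d)$, as we calculate below. This order of growth cannot be improved.

**Proposition 8.** *For every $k\ge2$ and $g\ge1$, there are patterns with $L(p)\subseteq L(q)$, $d=|p|-|q|=2(k-1)g$, and $v(p)-v(q)=d+g$.*

*Proof. (Sketch.)* Let $p$ consist of distinct variables, and let $q$ require $g$ successive pairs of equal letters. The pigeonhole principle supplies these pairs. See Appendix A for details. ∎

### 3.2 Luo's Formula

**Theorem 9.** *If $|\Sigma|\ge7$, then (1) holds, and every pattern $p$ satisfies*
$$\mathrm{ID}_\Sigma(p)=2|p|-v(p)-1.$$
*In particular, the inclusion depth is computable in polynomial time.*

*Proof.* Let $L(p)\subsetneq L(q)$ and $d=|p|-|q|$. Inequality (1) asserts that $v(p)-v(q)<2d$. For $d=0$, this follows from Lemma 3.

Suppose that $d\ge1$ and $v(p)-v(q)\ge2d$. The binomial theorem gives $\binom{3d}{d}2^{2d}\le3^{3d}$. Applying Theorem 6 with $g=d$, we obtain
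$$k^d\le\binom{3d}{d}\le\left(\frac{27}{4}\right)^d,$$
which contradicts $k\ge7$. This proves (1).

The integer $2|p|-v(p)-1$ equals zero for the language $\Sigma^+$. By (1), it increases at every step of a strictly decreasing chain, so it is an upper bound on the depth. Lemma 4 gives the matching lower bound. ∎

## 4 Inclusion Depth over Small Alphabets

For $k\le6$, Theorem 6 no longer excludes $g=d$, but it still excludes a fixed multiple of $d$. Define
$$c_k:=\begin{cases}5,&k=2,\\3,&k=3,\\2,&4\le k\le6,\\1,&k\ge7,\end{cases}
\qquad\qquad\rho(p):=(c_k+1)|p|-v(p)-c_k.$$
We call $\rho(p)$ the *rank* of $L(p)$. It is a nonnegative integer that depends only on the language, and $\Sigma^+$ has rank zero. For $k\ge7$, it is Luo's expression.

**Theorem 10.** *For every $k\ge2$, $L(p)\subsetneq L(q)$ implies $\rho(p)>\rho(q)$. Consequently,*
$$2|p|-v(p)-1\le\mathrm{ID}_\Sigma(p)\le\rho(p)\le6|p|-v(p)-5.$$

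*Proof.* Write $c=c_k$ and $d=|p|-|q|$. Lemma 3 handles $d=0$.

Suppose that $d\ge1$ and $\rho(p)\le\rho(q)$. Then $v(p)-v(q)\ge d+cd$. Theorem 6 with $g=cd$ and the binomial theorem give
$$k^{cd}\le\binom{(2c+1)d}{d}\le\beta_c^{\,d},\qquad\text{where}\quad\beta_c:=\frac{(2c+1)^{2c+1}}{(2c)^{2c}}.$$
This is impossible, because
$$\beta_1<7,\qquad\beta_2<13<4^2,\qquad\beta_3<18<3^3,\qquad\beta_5<29<2^5.$$
Thus the rank increases along every strictly decreasing chain. The bounds on the depth follow as in Theorem 9. ∎

When the lengths differ by one, a linear-algebraic argument gives the exact inequality over all alphabets.

**Theorem 11.** *For every $k\ge2$, if $L(p)\subseteq L(q)$ and $|p|=|q|+1$, then $v(p)\le v(q)+1$. Hence (1) holds whenever $|p|-|q|\le1$.*

*Proof. (Sketch.)* Theorem 6 covers $k\ge4$. For $k\in\{2,3\}$, the set $S(p)$ is an affine space, covered by affine spaces of dimension $v(q)+1$. In a minimal cover with $m$ members, the directions common to all members form a space of dimension at most $v(q)+2-m$. A form of Tarsi's lemma shows that this dimension is at least $v(p)+1-m$. Appendix B contains the full proof. ∎

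## 5 Identification with Few Mind Changes

We now return to the learning problem that motivated Luo's questions. A *text* for $L$ is an infinite sequence whose set of entries is $L$. A *learner* maps each finite sequence of words to a pattern language or to the symbol "?". It *identifies* the pattern languages if, on every text for a pattern language $L$, all but finitely many of its outputs equal $L$.

**Definition 12** ([LS05]). A learner makes a *mind change* when it outputs a language and its next output is different. For a nonempty finite sequence $\sigma$ of nonempty words, $\mathrm{MC}(\sigma)$ is the least $m$ such that some learner identifies the pattern languages and makes at most $m$ mind changes after $\sigma$, on every text for a pattern language that extends $\sigma$.

Let $\mathcal V(\sigma)$ be the set of pattern languages that contain all entries of $\sigma$. It contains $\Sigma^+$. It is finite, since no consistent pattern is longer than the first entry.

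The relationship between chains and mind changes, and the strategy of abstaining on ties, are due to Luo and Schulte [LS05, Luo05]. Our results supply the explicit rank that makes this strategy effective.

**Theorem 13.** *For every $k\ge2$ and every $\sigma$ as above,*
$$\max_{L(p)\in\mathcal V(\sigma)}\bigl(2|p|-v(p)-1\bigr)\ \le\ \mathrm{MC}(\sigma)\ \le\ \max_{L(p)\in\mathcal V(\sigma)}\rho(p).$$
*A single computable learner meets the upper bound for all $\sigma$. For $k\ge7$, the two bounds coincide.*

*Proof.* *Upper bound.* On a nonempty input $\sigma$, the learner outputs the language of largest rank in $\mathcal V(\sigma)$ if that language is unique. In all other cases it outputs "?". This rule is computable: membership in a pattern language is decidable, and by Lemma 3, two patterns define the same language only if they differ by a renaming.

Fix a text for a pattern language $K$. Only finitely many languages are consistent with its first entry, and each of them that does not contain $K$ is eventually refuted. From then on, $K$ is the unique consistent language of largest rank, by Theorem 10. The learner thus identifies $K$.

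Once a language is output, it stays the unique language of largest rank for as long as it remains consistent. Every mind change therefore lowers the largest rank of a consistent language. Since ranks are nonnegative integers, the upper bound follows.

*Lower bound.* Let $L(p)\in\mathcal V(\sigma)$ and $m=\mathrm{ID}_\Sigma(p)$, and take a chain $L_0\supsetneq\dots\supsetneq L_m=L(p)$. Consider any learner that identifies the pattern languages. Extend $\sigma$ along a text for $L_m$ until the learner outputs $L_m$. All examples so far lie in $L_{m-1}$, so we can continue along a text for $L_{m-1}$ until the learner outputs $L_{m-1}$.

Repeating this up to $L_0$ produces a text for $L_0$ with at least $m$ mind changes after $\sigma$. Lemma 4 completes the proof. ∎

For a single word of length $n$, both maxima are attained by the word itself, viewed as a pattern. This gives the following consequence.

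**Corollary 14.** *After a first example of length $n$, the optimal worst-case number of mind changes is exactly $2n-1$ if $|\Sigma|\ge7$. For every $|\Sigma|\ge2$, it lies between $2n-1$ and $6n-5$.*

## 6 Conclusion

Canonical witnesses divide the matchings between two patterns into classes whose number is independent of the lengths of the patterns. This proves Luo's formula, and yields a computable learner with optimal mind-change bounds, over every alphabet with at least seven letters.

For two to six letters, the formula is correct up to a constant factor, but neither its exact validity nor the computability of the depth is established. The threshold of seven comes from the growth rate $27/4$ of $\binom{3d}{d}$, combined with the uniform distribution on $S(p)$. A distribution adapted to the repeated variables of $q$ might reach smaller alphabets.

**AI Disclosure.** This paper was produced by an AI system. Its proofs have not been checked with a proof assistant.

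## Appendix A: Proofs Omitted from Sections 2 and 3

**Proof of Lemma 3.** Since the lengths agree, $S(p)\subseteq S(q)$. If $q_j$ is a constant, then every word of $S(p)$ has that letter at position $j$. As $k\ge2$, this forces $p_j=q_j$. Similarly, if $q_i=q_j$, then every word of $S(p)$ has equal letters at positions $i$ and $j$, which forces $p_i=p_j$.

Thus $p$ arises from $q$ by replacing each variable with a single symbol. Every variable of $p$ is the image of a variable of $q$, so $v(p)\le v(q)$. In the case of equality, the replacement is a bijection between the two sets of variables. ∎

**Proof of Lemma 4.** Let $n=|p|$. The patterns $x_1,\ x_1x_2,\ \dots,\ x_1\cdots x_n$ give $n-1$ strict inclusions.

Starting from the last of these, process the $n-v(p)$ positions $j$ of $p$ that are not new, one at a time. If $p_j$ is a constant, replace $x_j$ with that constant. Otherwise, replace $x_j$ with $x_i$, where $i$ is the position of the first occurrence of $p_j$ in $p$.

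Each replacement gives a sublanguage, and the inclusion is strict because the number of variables drops. The final pattern is a renaming of $p$. The chain has length $(n-1)+(n-v(p))$. ∎

**Proof of Proposition 8.** Let $p$ consist of $(2k+2)g+1$ distinct variables, and let
$$q:=y_0\,(z_1y_1z_1y_2)\,(z_2y_3z_2y_4)\cdots(z_gy_{2g-1}z_gy_{2g}).$$
Then $|q|=4g+1$ and $v(q)=3g+1$. Hence $d=2(k-1)g$ and $v(p)-v(q)=d+g$.

Every word of $L(p)$ can be written as $u_0B_1u_1\cdots B_gu_g$, with all $u_i$ nonempty and $|B_i|=2k+1$. Two of the $k+1$ odd positions of $B_i$ carry the same letter. Match the two occurrences of $z_i$ to these positions.

No two of the selected positions are adjacent, and none is at an end of the word. The remaining $2g+1$ factors are therefore nonempty and can be substituted for $y_0,\dots,y_{2g}$. Thus $L(p)\subseteq L(q)$. ∎

## Appendix B: Proofs Omitted from Section 4

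For a nonempty affine space $B$, write $\vec B$ for its space of directions. We use Rado's theorem [Rad42] in the following form. Finitely many subspaces of a finite-dimensional vector space have linearly independent representatives, one from each, if every subfamily of $\ell$ of them spans a space of dimension at least $\ell$.

The next lemma is a linear version of Tarsi's lemma on minimal unsatisfiable formulas [AL86]. Its proof follows the usual argument.

**Lemma 15.** *Let a finite-dimensional affine space $P$ be the union of nonempty affine subspaces $B_1,\dots,B_m$, and suppose that no proper subfamily covers $P$. Then*
$$\dim\bigcap_{r\in[m]}\vec B_r\ \ge\ \dim P-(m-1).$$

*Proof.* Let $W_r$ be the space of linear forms on $\vec P$ that vanish on $\vec B_r$, and put $W_I=\sum_{r\in I}W_r$. The claim is equivalent to $\dim W_{[m]}<m$. Suppose that this fails.

Choose an inclusion-maximal $I\subseteq[m]$ with $\dim W_I<|I|$, or let $I=\varnothing$ if there is no such set. Then $I\ne[m]$, so some $y\in P$ lies outside $\bigcup_{r\in I}B_r$. By the choice of $I$, every nonempty $I'\subseteq[m]\setminus I$ satisfies
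$$\dim W_{I\cup I'}-\dim W_I\ge|I'|.$$
Rado's theorem provides forms $\varphi_r\in W_r$, for $r\notin I$, that are linearly independent modulo $W_I$. Their restrictions to
$$K:=\vec P\cap\bigcap_{r\in I}\vec B_r$$
are then linearly independent, since $W_I$ is the annihilator of $K$.

For $r\notin I$, the form $\varphi_r$ takes a constant value $\gamma_r$ on $B_r-y$. By independence, some $x\in K$ has $\varphi_r(x)\ne\gamma_r$ for all $r\notin I$. Thus $y+x$ lies in no $B_r$ with $r\notin I$. It also lies in no $B_r$ with $r\in I$, because $x\in\vec B_r$ and $y\notin B_r$. This contradicts the assumption that the $B_r$ cover $P$. ∎

**Proof of Theorem 11.** If $k\ge4$ and $v(p)\ge v(q)+2$, then Theorem 6 with $d=g=1$ gives $k\le3$, a contradiction. So let $k\in\{2,3\}$, and identify $\Sigma$ with the field $\mathbb F_k$. Put $N=|q|$. Then $S(p)$ is an affine subspace of $\mathbb F_k^{N+1}$ of dimension $v(p)$.

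Call a position of $q$ *free* if it holds a variable that occurs only once. A word of length $N+1$ in $L(q)$ arises by substituting two letters for the variable at some free position $e$, and one letter for every other variable.

For fixed $e$, these words form an affine space $A_e$ of dimension $v(q)+1$. In its words, the image of the $j$-th symbol of $q$ occupies position $j$ if $j<e$, positions $e$ and $e+1$ if $j=e$, and position $j+1$ if $j>e$.

Choose free positions $e_1<\dots<e_m$ such that $A_{e_1},\dots,A_{e_m}$ cover $S(p)$ and no proper subfamily does. Lemma 15, applied to the spaces $S(p)\cap A_{e_r}$, gives
$$\dim\bigcap_{r\in[m]}\vec A_{e_r}\ \ge\ v(p)-(m-1).\tag{4}$$

Fix $r<m$. If every position between $e_r$ and $e_{r+1}$ were free, then $A_{e_r}=A_{e_{r+1}}$, contradicting minimality. Hence the first non-free position $j$ after $e_r$ satisfies $j<e_{r+1}$. Let $u$ be the $j$-th unit vector of $\mathbb F_k^{N+1}$.

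For each $i\le r$, coordinate $j$ of a word in $A_{e_i}$ belongs to the image of the variable at the free position $j-1$. Therefore $u\in\vec A_{e_i}$. In $A_{e_{r+1}}$, coordinate $j$ is the image of $q_j$, which is a constant or a repeated variable. Therefore $u\notin\vec A_{e_{r+1}}$.

Each successive intersection thus lowers the dimension, and
$$\dim\bigcap_{r\in[m]}\vec A_{e_r}\ \le\ v(q)+1-(m-1).$$
Together with (4), this yields $v(p)\le v(q)+1$, which is (1) for $|p|-|q|=1$. The case of equal lengths follows from Lemma 3. ∎
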